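# Blind Recovery of Simplicial Complexes from Autoregressive Dynamics with Sign-Definite Coupling

Claude

*Autonomous unpublished manuscript*

***Abstract*—The simplicial complex vector autoregressive (SC-VAR) model describes time series on the vertices, edges and higher simplices of a known complex. We show that the complex can be recovered from the time series. We assume that, for each pair of consecutive levels, one designated coupling filter has a frequency response of constant sign. The filters are otherwise unknown and may have any order. First, we prove that every finite unweighted simplicial complex, of any dimension, is determined by the polar factors of its incidence matrices, and hence by the law of its stationary Gaussian SC-VAR process. Second, fix bounds on the degrees, the number of lags, and the condition numbers of the coupling response and the spectral density. Then one trajectory of length $O(a^{-2}\log N)$ suffices for exact recovery, where $N$ counts the simplices and $a$ is the smallest coupling gain. This rate is optimal. Third, a semidefinite program recovers the complex from estimates of the coupling matrices whose spectral-norm error is below a dimension-free threshold. For filters of bounded order, this gives polynomial-time recovery from $O(\log N)$ samples. Examples show that neither the coupling nor the sign condition can be dropped.**

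***Index Terms*—Simplicial vector autoregressive model, topology identification, polar decomposition, Dirac operator, sample complexity.**

## I. Introduction

Many networked systems carry time series on several kinds of elements at once. A water network, for instance, has pressures at its junctions and flows in its pipes, and each drives the other. Krishnan, Money, Beferull-Lozano and Isufi [1] model such data with the SC-VAR recursion, whose coefficients are convolutional filters on a simplicial complex. Their parameter savings require the complex to be given, and they leave its recovery from data open. Topology inference is also among the central tasks surveyed in [2].

The difficulty is that the filters are unknown too. Sparse VAR methods [3], [4] estimate the coefficient matrices, but these mix many hops and need not reveal which simplices are incident. Their guarantees also deteriorate as the filter order grows. On graphs, spectral-template methods [5], [6] handle unknown filters by seeking a sparse matrix that commutes with the covariance. Their guarantees depend on conditions on the particular graph. Some condition is unavoidable, since the complement of a connected graph has a Laplacian that is a polynomial in the original one.

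On simplicial complexes, the methods of [7]–[9] select edges and triangles using smoothness or low-curl priors. Marinucci, Battiloro and Di Lorenzo [10] learn filters and triangles jointly when the graph is given. Navarro *et al.* [11] study stationary simplicial signals and defer the estimation of an unknown shift operator. To our knowledge, no earlier result guarantees exact recovery of an arbitrary complex under unknown filters.

We show that the cross-level terms of the SC-VAR model remove the ambiguity. A filter within a level reveals only eigenvectors of a Laplacian. A sign-definite filter between levels reveals the polar factor of an incidence matrix, and this factor determines the matrix. Our contributions are as follows.

1) We prove that the polar factors determine every finite simplicial complex (Theorem 1). Every SC-VAR model with sign-definite coupling therefore has identifiable topology. No genericity, spectral gap, degree bound or bound on the filter order is needed.
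2) We prove a dimension-free quantitative version for bounded degrees and gains (Theorem 2).
3) If the spectral density is also bounded above and below, we recover the complex from one trajectory of length $O(a^{-2}\log N)$, for filters of any order. We prove a matching lower bound (Theorem 3). This estimator is not computationally efficient.
4) We give a polynomial-size semidefinite program that is exact under bounded perturbations of the coupling matrix (Theorem 4). For filters of bounded order, it needs $O(\log N)$ samples.

Section II sets up the model, Section III treats identifiability, Section IV treats estimation, and Section V concludes. All proofs are in the appendices.

*Notation.* The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The unitarily invariant norm $\|Y\|_{(r)}$ is the Euclidean norm of the $r$ largest singular values of $Y$. We write $T\gtrsim f$ if $T$ exceeds a sufficiently large absolute constant times $f$. The letter $\mathsf c$ denotes positive absolute constants.

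## II. SC-VAR Models on an Unknown Complex

### A. Simplicial Complex and Signals

Let $\mathcal X$ be a simplicial complex of order $K$ with $N_k\ge1$ labelled, oriented $k$-simplices, and let $N=\sum_kN_k$. Its incidence matrices $B_k\in\{0,\pm1\}^{N_{k-1}\times N_k}$ satisfy $B_kB_{k+1}=0$. Put $L_{k,d}=B_k^\top B_k$ and $L_{k,u}=B_{k+1}B_{k+1}^\top$, with missing matrices read as zero. A *face* of a $k$-simplex will always mean a $(k-1)$-dimensional face.

Call $W\in\mathbb R^{N\times N}$ *simplicial* if it is block tridiagonal with

$$
\begin{aligned}
[W]_{kk}&=h_k^d(L_{k,d})+h_k^u(L_{k,u}),\\
[W]_{k-1,k}&=g_k(B_kB_k^\top)B_k,\qquad [W]_{k,k-1}=B_k^\top\tilde g_k(B_kB_k^\top)
\end{aligned}\tag{1}
$$

for polynomials of any degree. These polynomials can take arbitrary values on the spectra. Since $B_kB_{k+1}=0$ and $B_kL_{k,d}=L_{k-1,u}B_k$, simplicial matrices form an algebra closed under transposition. In particular, the convolve-transform-convolve blocks of [1] have the form (1).

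An SC-VAR process $x_t=(x_t^0,\dots,x_t^K)$ is the stationary solution of a stable recursion

$$
x_t=\sum_{p=1}^PW_px_{t-p}+\varepsilon_t. \tag{2}
$$

The $W_p$ are simplicial and time-invariant. The $\varepsilon_t$ are independent centered Gaussians with a positive definite simplicial covariance, such as a multiple of the identity. The observer knows $P$ and the level of each time series, but no incidences and no filters.

### B. Assumptions

For each $k$, fix one lag $p$ and one of the matrices $[W_p]_{k-1,k}$ and $[W_p]_{k,k-1}^\top$. This choice is known. Write the chosen *coupling matrix* as $M_k=g_k(B_kB_k^\top)B_k$. We use three assumptions.

- ***A1***. Sign-definite coupling: on the nonzero eigenvalues of $B_kB_k^\top$, the response $g_k$ has constant sign and $0<a\le|g_k|\le b$. We set $\kappa=b/a$.
- ***A2***. Bounded degree: $\|B_k\|^2\le\Lambda$ for all $k$.
- ***A3***. Bounded spectral density: for every $n$, the covariance of $(x_1,\dots,x_n)$ has its eigenvalues in $[1,\rho]$.

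Only ***A1*** is structural, and identifiability uses nothing else. ***A2*** holds with $\Lambda=(K+1)d$ if no simplex is a face of more than $d$ others. Every stable model satisfies ***A3*** for some $\rho$ after rescaling the data.

Reversing all $k$-simplices negates $B_k$ and $B_{k+1}$, and the filters can absorb these signs. *Recovering the complex* therefore means recovering each $B_k$ up to one global sign. From now on we choose these signs so that $g_k>0$.

In a water network, ***A1*** says that pressure differences push the flow in the same direction at every spatial frequency. For sampled physical systems, it follows from the classical no-aliasing condition [13].

**Proposition 1 (Sampling above the Nyquist rate).** *Let $dx=Ax\,dt+dw$, where $w$ is standard Brownian motion and $A$ is simplicial and Hurwitz. Suppose $A$ has sign-definite couplings, for example nonzero multiples of the $B_k$. If $t_s|\operatorname{Im}\lambda|<\pi$ for every eigenvalue $\lambda$ of $A$, then sampling with period $t_s$ gives an SC-VAR process with $P=1$ that satisfies **A1**.*

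*Proof:* See Appendix A. □

### C. Reduction to Two Levels

We recover $B_1,B_2,\dots$ in turn. Fix $k$, suppose the $(k-1)$-skeleton is known, and write $B=B_k$ and $M=M_k$. For $k=1$, the skeleton is just the vertex set.

A *candidate* $\sigma$ is an oriented set of $k+1$ vertices whose faces all lie in the skeleton. Its boundary vector is $\partial\sigma$. Two faces determine a candidate up to orientation, so there are at most $N^2$ candidates. Let $\mathcal B$ be the set of matrices whose $N_k$ columns are boundaries of candidates with distinct vertex sets. Then $B\in\mathcal B$, and $M$ lies in

$$
\mathcal C(B)=\{\Gamma B:\ \Gamma=\Gamma^\top,\ \Gamma BB^\top=BB^\top\Gamma,\ aI\preceq\Gamma\preceq bI\}.
$$

Let $z_t=(x_t^{k-1},x_t^k)$, and let $\Omega$ be the covariance of $y_t=(z_t,\dots,z_{t-P})$. Any positive definite $\Omega'$ of this size defines a linear regression of the first block on the other $P$ blocks. Let $\mathcal M(\Omega')$ be the designated coupling matrix of that regression.

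Take a singular value decomposition $B=\sum_is_iu_iv_i^\top$ with $s_i>0$. Let $V_i$ be the direct sum of $P+1$ copies of $\operatorname{span}\{(u_i,0),(0,v_i)\}$. Define $V_-$ and $V_+$ likewise from $\ker B^\top\times\{0\}$ and $\{0\}\times\ker B$. The next lemma applies the Dirac decomposition [12] to (2).

**Lemma 1 (Decoupling).** *The matrix $\Omega$ is block diagonal with respect to the spaces $V_i,V_-,V_+$, and $\mathcal M(\Omega)=M$.*

*Proof:* See Appendix A. □

## III. Identifiability

### A. Polar Rigidity

The polar factor of $B$ is the partial isometry $Q=\sum_iu_iv_i^\top$. Under ***A1***, it is also the polar factor of $M$. Passing to $Q$ discards all nonzero singular values, so general matrices cannot be recovered from it. Incidence matrices can.

**Theorem 1 (Polar rigidity).** *If $B,B'\in\mathcal B$ have the same polar factor, then $B=B'$. Consequently, every finite simplicial complex is determined by the polar factors of its incidence matrices.*

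**Corollary 1 (Identifiability).** *Let two SC-VAR models satisfy **A1** with the same $P$ and the same designated blocks. If their signals on levels $0,\dots,k$ have the same law, then $B'_j=\pm B_j$ for all $j\le k$.*

*Proof:* See Appendix B. □

Signals above level $k$ need not be observed. Thus pressures and flows determine the graph even when triangle signals are hidden.

The main tool is a trace inequality. Let $\sigma_j$ and $\sigma_j'$ be the simplices in column $j$ of $B$ and $B'$. For a face $e$, let $d_e$ and $d'_e$ count the nonzero entries in row $e$ of $B$ and $B'$. Let $\alpha_e$ count the indices $j$ with $e\subset\sigma_j$ and $e\not\subset\sigma_j'$. Define $\beta_e$ with the roles exchanged, and put

$$
\psi=\sum_e\big[\alpha_e(d'_e-1)+\beta_e(d_e-1)\big].
$$

If $B$ and $B'$ have the same zero rows, then $\psi\ge0$.

**Lemma 2 (Trace inequality).** *For all $B,B'\in\mathcal B$, with $C=B-B'$,*

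$$
\operatorname{tr}(B^\top C\,B'^\top C)\le\|B^\top C\|_F^2-\|BC^\top\|_F^2-\psi. \tag{3}
$$

*Proof:* See Appendix B. □

If the polar factors agree, the two norms in (3) cancel and the left side is a squared norm, which must then vanish. The matrix algebra is reminiscent of [14], but (3) itself is combinatorial. It uses the relative orientations of neighbouring simplices.

Both the coupling and its sign matter.

**Proposition 2 (Limits of identifiability).**

*(i) There are two SC-VAR models with the same law on graphs with no common edge. One coupling response is constant. The other is nonzero on the spectrum and changes sign once.*

*(ii) There are two 2-complexes, with Betti numbers $(1,0,0)$ and $(1,4,4)$, that have the same block diagonal simplicial matrices. Uncoupled models on all three levels therefore cannot distinguish them.*

*Proof:* See Appendix A. □

### B. Stability

**Theorem 2 (Dimension-free separation).** *Let $B,B'\in\mathcal B$ differ in exactly $r\ge1$ columns, with $\|B\|^2,\|B'\|^2\le\Lambda$. For all $M\in\mathcal C(B)$ and $M'\in\mathcal C(B')$,*

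$$
\|M-M'\|_{(r)}\ge\gamma\sqrt r,\qquad\gamma=\frac{a}{17\kappa^2\sqrt\Lambda}. \tag{4}
$$

*In particular, $\|M-M'\|\ge\gamma$.*

*Proof:* See Appendix C. □

No admissible change of filter can hide even one misplaced simplex. The growth of the separation with $r$ offsets the number of complexes at distance $r$, which leads to a logarithmic sample size.

## IV. Topology Estimation

In this section the bounds $a,b,\Lambda,\rho$ are known.

### A. Sample Complexity

**Theorem 3 (Optimal trajectory length).**

*(i) There is an estimator with the following property. For every model satisfying **A1**–**A3** and every $\eta\in(0,1/2)$, it recovers the complex from $x_1,\dots,x_T$ with probability at least $1-\eta$ whenever*

$$
T\gtrsim\frac{P\rho^3\kappa^4\Lambda}{a^2}\Big(P+\log\frac N\eta\Big). \tag{5}
$$

*(ii) Let $P=\kappa=1$, $\Lambda=8$, $\rho=9$, $a\le1/6$ and $N=5m+2$ with $m\ge5$. An estimator that succeeds with probability at least $1/2$ on all such models needs $T\ge\log(m/4)/(6a^2)$. This holds even if the graph and the filters are known.*

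*Proof:* See Appendix D. □

The filter order does not appear in (5). The coefficient matrices may be dense, and the filters may have on the order of $N$ free parameters. The estimator fits each possible $B$ on one part of the trajectory and compares the fits in pairs on another. This follows the test-based estimation of Birgé [15], with tests between convex sets in the spirit of [16].

### B. Recovery in Polynomial Time

Suppose we have an estimate $\hat M$ with

$$
\|\hat M-M\|\le\delta:=\frac{a}{150\kappa\Lambda}. \tag{6}
$$

Row $e$ of $M$ is zero if $d_e=0$ and has norm at least $a$ otherwise. Thresholding the row norms of $\hat M$ at $a/2$ therefore gives $\mathcal F=\{e:d_e\ge1\}$. Keep only the candidates whose faces all lie in $\mathcal F$.

As in [8], [9], we use selection variables. Here $\xi_{j\sigma}$ indicates that time series $j$ lives on $\sigma$. Impose

$$
\xi_{j\sigma}^2=\xi_{j\sigma},\qquad\sum_\sigma\xi_{j\sigma}=1,\qquad\xi_{j\sigma}\xi_{j'\sigma'}=0, \tag{7}
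$$

where the last equation applies to distinct pairs with $j=j'$ or $\sigma'=\pm\sigma$. Let $B'$ have columns $\sum_\sigma\xi_{j\sigma}\partial\sigma$. For unoriented $\tau$, put $w'_\tau=\sum_j(\xi_{j,\tau}+\xi_{j,-\tau})$, and let $d'_e=\sum_{\tau\supset e}w'_\tau$.

The *dilation* of a matrix $Y$ is $\left[\begin{smallmatrix}0&Y\\Y^\top&0\end{smallmatrix}\right]$. Let $D'$ and $\hat H$ be the dilations of $B'$ and $\hat M$. With $\hat Z=D'\hat H-\hat HD'$ and $\mu=2\delta\sqrt\Lambda$, impose

$$
\begin{gathered}
d'_e\ge1\ \ (e\in\mathcal F),\qquad D'^2\preceq\Lambda I,\qquad\hat Z^\top\hat Z\preceq\mu^2I,\\
\tfrac12(\hat HD'+D'\hat H)\succeq aD'^2-\tfrac\mu2I.
\end{gathered}\tag{8}
$$

The commutator constraint is familiar from [6]. The last constraint expresses sign-definiteness.

We solve the degree-four moment relaxation [17], [18] of (7)–(8). It asks for a linear functional $\tilde{\mathbb E}$ on polynomials in $\xi$ of degree at most four such that:

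- $\tilde{\mathbb E}1=1$, and $\tilde{\mathbb E}p^2\ge0$ whenever $\deg p\le2$;
- $\tilde{\mathbb E}[pq]=0$ for each equation $q=0$ in (7), whenever $\deg(pq)\le4$;
- $\tilde{\mathbb E}[p^\top Fp]\ge0$ for each inequality $F\succeq0$ in (8) and each vector $p$ of affine polynomials.

This is a semidefinite program of size $N^{O(1)}$, with an absolute exponent.

**Theorem 4 (Exact relaxation).** *Under **A1**, **A2** and (6), the program is feasible. Every feasible $\tilde{\mathbb E}$ satisfies $\tilde{\mathbb E}B'=B$.*

**Corollary 2.** *Assume **A1**–**A3** and fix $P,a,b,\Lambda,\rho$. If all filters have degree at most a known constant, the complex can be recovered in polynomial time from $T=O(\log(N/\eta))$ samples, with probability at least $1-\eta$. For filters of arbitrary order, $T=O(N+\log(1/\eta))$ samples suffice for polynomial-time recovery.*

*Proof:* See Appendix E. □

The proof shows that the argument for (3) survives the relaxation. Turning an identifiability proof into an algorithm in this way is a known sum-of-squares strategy; see, e.g., [19].

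## V. Conclusion

An SC-VAR process with sign-definite coupling determines its complex, whatever its filters. With bounded degrees and conditioning, a trajectory of logarithmic length reveals the complex exactly. We have not shown that (5) is sharp in $P$, $\rho$, $\kappa$ or $\Lambda$. The semidefinite program is polynomial but large. Whether logarithmically many samples allow polynomial-time recovery for filters of unbounded order remains open.

## Appendix A

**Proof of Lemma 1.** Split $\mathbb R^N$ orthogonally into three kinds of subspaces:

- the planes spanned by $u_i$ at level $k-1$ and $v_i$ at level $k$;
- the levels below $k-1$, together with $\ker B^\top$ at level $k-1$;
- $\ker B$ at level $k$, together with the levels above $k$.

By (1) and $B_jB_{j+1}=0$, every simplicial matrix preserves each subspace. This includes the noise covariance. The projections of $x_t$ onto these subspaces are thus independent VAR processes of order $P$. Hence $\Omega$ is block diagonal and the regression decouples.

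On plane $i$, the regression returns the restrictions of the $W_p$, whose designated entry is $g_k(s_i^2)s_i$. Each of $V_\pm$ involves a single level and contributes nothing to a coupling matrix. So $\mathcal M(\Omega)=\sum_ig_k(s_i^2)s_iu_iv_i^\top=M$. □

**Proof of Proposition 1.** The samples follow (2) with $W_1=e^{t_sA}$ and noise covariance $\int_0^{t_s}e^{tA}e^{tA^\top}dt$. Both matrices are simplicial.

On plane $i$, $A$ acts as a real $2\times2$ matrix $A_i$ with eigenvalues $\lambda_1,\lambda_2$. The off-diagonal entries of $e^{t_sA_i}$ are those of $A_i$ multiplied by

$$
(e^{t_s\lambda_1}-e^{t_s\lambda_2})/(\lambda_1-\lambda_2),
$$

read as a derivative if $\lambda_1=\lambda_2$. This factor is positive for real eigenvalues. For eigenvalues $\lambda_0\pm\mathrm i\omega$, it equals $e^{t_s\lambda_0}\sin(t_s\omega)/\omega>0$. □

**Proof of Proposition 2.** (i) Let $B$ be the incidence matrix of the 5-cycle, with columns $\mathbf e_{j+1}-\mathbf e_j$. Then $B'=(3I-BB^\top)B$ has columns $\mathbf e_{j+2}-\mathbf e_{j-1}$, so it is the incidence matrix of the complementary cycle. Take $P=1$, and let $[W_1]_{0,1}=B'$ be the only nonzero block. This model is nilpotent and hence stable. Its response is $1$ on the second graph. On the first it is $3-\lambda$, evaluated at $\lambda=(5\pm\sqrt5)/2$.

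(ii) Both complexes contain the complete graph on six vertices. Let $\mathcal X$ contain the ten triangles through a fixed vertex, so that it is a cone. Let $\mathcal X'$ contain the other ten, which gives Betti numbers $(1,4,4)$.

On the full simplex with six vertices, the lower and upper Laplacians on edges and on triangles sum to $6I$. The Hodge star sends each triangle to its oriented complement and interchanges the two Laplacians on triangles. Labelling the triangles of $\mathcal X'$ through this map gives

$$
L'_{1,u}=6I-L_{1,d}-L_{1,u},\qquad L'_{2,d}=6I-L_{2,d}.
$$

The other Laplacians agree. Since $L_{1,d}L_{1,u}=L_{1,d}L'_{1,u}=0$, every diagonal block of the form (1) for one complex has that form for the other. □

## Appendix B

**Proof of Lemma 2.**

*Step 1: A local estimate.* Let $\sigma\ne\sigma'$ be oriented candidates and put $c=\partial\sigma-\partial\sigma'$. Let $U$ be the set of faces that belong to exactly one of them. Give the unoriented candidates weights $w_\tau\in[0,1]$ with $w_\sigma=1$, and put $d_e(w)=\sum_{\tau\supset e}w_\tau$. We claim that

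$$
\sum_\tau w_\tau\langle\partial\tau,c\rangle^2\ge k(k+1)+\sum_{e\in U}\big(d_e(w)-1\big). \tag{9}
$$

If $\sigma'=-\sigma$, then $U$ is empty and the term $\tau=\sigma$ alone gives $4(k+1)^2$. Otherwise, write the left side as

$$
\sum_ec_e^2\,d_e(w)+\sum_\tau w_\tau q_\tau,\qquad q_\tau=\langle\partial\tau,c\rangle^2-\sum_{e\subset\tau}c_e^2.
$$

The first sum is at least $\sum_{e\in U}d_e(w)$, so it suffices to show

$$
\sum_\tau w_\tau q_\tau\ge k(k+1)-|U|. \tag{10}
$$

Note that $q_\tau=0$ unless $\tau$ has two faces in the support of $c$.

Suppose first that $\sigma$ and $\sigma'$ share a face, so $|U|=2k$. Only $\sigma$, $\sigma'$ and the $k$ other $k$-simplices $\tau\subset\sigma\cup\sigma'$ can contribute. Each such $\tau$ shares one face with $\sigma$ and one with $\sigma'$, both in $U$. Moreover,

$$
\langle\partial\sigma,\partial\sigma'\rangle\langle\partial\sigma',\partial\tau\rangle\langle\partial\tau,\partial\sigma\rangle=-1.
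$$

Indeed, the product does not depend on the orientations, and each factor is $-1$ when the boundary of $\sigma\cup\sigma'$ is coherently oriented. There are two cases.

- If $\langle\partial\sigma,\partial\sigma'\rangle=1$, then $q_\sigma=q_{\sigma'}=k^2-k$ and $q_\tau=2$. The sum in (10) is at least $k^2-k$.
- If $\langle\partial\sigma,\partial\sigma'\rangle=-1$, then $q_\sigma=q_{\sigma'}=k^2+3k$ and $q_\tau=-2$. The sum is at least $k^2+k$.

Both cases give (10).

Now suppose that $\sigma$ and $\sigma'$ share no face. Then $|U|=2k+2\ge4$ and $q_\sigma=q_{\sigma'}=k(k+1)$. Any other contributing $\tau$ has one face in each, which forces $\omega=\sigma\cap\sigma'$ to have $k-1$ vertices. Write $\sigma=(\omega,p_1,p_2)$ and $\sigma'=(\omega,p_3,p_4)$ as oriented simplices. On the faces $(\omega,p_1),\dots,(\omega,p_4)$, the vector $c$ equals $\pm(-1,1,1,-1)$.

The remaining contributors are $\tau=(\omega,p_i,p_l)$ with $i\in\{1,2\}$ and $l\in\{3,4\}$. For these, $\langle\partial\tau,c\rangle$ is, up to sign, the difference of entries $i$ and $l$. So two have $q_\tau=2$ and two have $q_\tau=-2$. The sum in (10) is at least $k(k+1)-4$, which proves (9).

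*Step 2: Summation.* Let $w$ and $w'$ indicate the simplices of $B$ and $B'$, and let $C$ have $r$ nonzero columns. Apply (9) to each such column, once with $w$ and once with $w'$ and the roles exchanged. This gives

$$
\|B^\top C\|_F^2+\|B'^\top C\|_F^2\ge2k(k+1)r+\sum_e(\alpha_e+\beta_e)(d_e+d'_e-2). \tag{11}
$$

Two distinct faces lie in at most one $k$-simplex, and $d_e-d'_e=\alpha_e-\beta_e$. Hence

$$
\begin{aligned}
\|BB^\top-B'B'^\top\|_F^2&=\sum_e(d_e-d'_e)^2+k(k+1)\sum_\tau(w_\tau-w'_\tau)^2\\
&\le\sum_e(\alpha_e-\beta_e)(d_e-d'_e)+2k(k+1)r.
\end{aligned}\tag{12}
$$

Subtracting (12) from (11) yields

$$
\Phi:=\|B^\top C\|_F^2+\|B'^\top C\|_F^2-\|BB^\top-B'B'^\top\|_F^2\ge2\psi.
$$

*Step 3: An identity.* Since $BB^\top-B'B'^\top=BC^\top+CB'^\top$,

$$
\Phi=\big(\|B^\top C\|_F^2-\|BC^\top\|_F^2\big)+\big(\|B'^\top C\|_F^2-\|B'C^\top\|_F^2\big)-2\operatorname{tr}(B^\top CB'^\top C).
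$$

Substituting $B'=B-C$ and using cyclicity of the trace shows that the two brackets are equal. This proves (3). □

**Proof of Theorem 1 and Corollary 1.** Write $B=QS$ and $B'=QS'$. Here $S,S'\succeq0$ have the same range, and $Q^\top Q$ is the projector onto it. Both $B$ and $B'$ have the same zero rows as $Q$, so $\psi\ge0$.

With $F=S-S'$, we have $B^\top C=SF$, $B'^\top C=S'F$ and $BC^\top=QSFQ^\top$. The two norms in (3) are therefore equal, and

$$
\|S^{1/2}FS'^{1/2}\|_F^2=\operatorname{tr}(SFS'F)\le0.
$$

Both $S$ and $S'$ are invertible on their common range, on which $F$ is supported. So $F=0$ and $B=B'$. Induction on $k$ recovers the whole complex.

By Lemma 1, the law of levels $j-1$ and $j$ determines $M_j$, and hence the polar factor of $B_j$. The corollary follows by the same induction. □

## Appendix C

**Proof of Theorem 2.** Let $D,D',E,H$ be the dilations of $B,B',C,M$, and let $J=\operatorname{diag}(I,-I)$. Diagonalize $\Gamma$ and $BB^\top$ simultaneously, and invert the gains on each pair of singular vectors. This gives a symmetric block diagonal matrix $R$ that commutes with $D$ and satisfies

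$$
D=RH,\qquad b^{-1}I\preceq R\preceq a^{-1}I.
$$

Since $H$ commutes with $D$, the antisymmetric matrix $Z=HE-EH$ also equals $D'H-HD'$.

*Rewriting (3).* In this notation, (3) reads $\operatorname{tr}(DED'E)\le2\operatorname{tr}(JD^2E^2)-2\psi$. Substitute $DE=RZ+REH$ on both sides. The term $\operatorname{tr}(JDR\cdot EHE)$ vanishes, because $JDR$ is antisymmetric and $EHE$ is symmetric. We obtain

$$
\operatorname{tr}(REHD'E)\le2\operatorname{tr}(JDRZE)-\operatorname{tr}(RZD'E)-2\psi. \tag{13}
$$

This holds for every $B'\in\mathcal B$.

*Bounding the errors.* Let $H'$ be the dilation of $M'$. It commutes with $D'$ and satisfies $H'D'\succeq aD'^2$ and $H'^2\preceq b^2D'^2$. Put

$$
\Delta=H-H',\qquad\theta=\sqrt\Lambda\,\|M-M'\|_{(r)}/a,\qquad y=\|D'E\|_F.
$$

We have $\operatorname{rank}E\le2r$, $\operatorname{rank}Z\le4r$ and $Z=D'\Delta-\Delta D'$. Dilation repeats each singular value twice. Therefore

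$$
\|Z\|_F\le2\sqrt\Lambda\|\Delta\|_{(4r)}\le4a\theta,\qquad\|\Delta E\|_F\le2\sqrt\Lambda\|\Delta\|_{(2r)}\le3a\theta.
$$

It follows that $\|DE\|_F\le\|HE\|_F/a\le\kappa y+3\theta$.

A negative term of $\psi$ occurs only if exactly one of $d_e,d'_e$ is zero. It then equals $-(d_e+d'_e)$, and row $e$ of $M-M'$ has squared norm at least $a^2(d_e+d'_e)$. There are at most $2(k+1)r$ such rows, and $k+1\le\Lambda$. Hence

$$
-\psi\le2(k+1)\|M-M'\|_{(r)}^2/a^2\le2\theta^2.
$$

*Conclusion.* Writing $H=H'+\Delta$ shows that the left side of (13) is at least $y^2/\kappa-3\theta y$. By Cauchy–Schwarz, the right side is at most $8\theta(\kappa y+3\theta)+4\theta y+4\theta^2$. Thus

$$
y^2/\kappa\le15\kappa\theta y+28\theta^2,
$$

which implies $y\le17\kappa^2\theta$. On the other hand, $\langle\partial\sigma'_j,\partial\sigma_j-\partial\sigma'_j\rangle\le-k$ whenever $\sigma_j'\ne\sigma_j$. So

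$$
y^2\ge\|B'^\top C\|_F^2\ge k^2r. \tag{14}
$$

Together these give (4). □

## Appendix D

**Proof of Theorem 3(i).** We treat one level, given the true lower skeleton. Induction and a union bound over the $K\le N$ levels then give the result. Let $\hat\Omega_1$ and $\hat\Omega_2$ be the averages of $y_ty_t^\top$ over the windows contained in the first and last thirds of the trajectory.

*Concentration.* The Hanson–Wright inequality [20] states that, for a standard Gaussian vector $g$ and a symmetric matrix $A$,

$$
\Pr(|g^\top Ag-\operatorname{tr}A|>\lambda)\le2\exp\big(-\mathsf c\min\{\lambda^2/\|A\|_F^2,\lambda/\|A\|\}\big).
$$

For fixed symmetric $Y$, the quantity $\langle Y,\hat\Omega_i\rangle$ is a quadratic form whose matrix is an average of shifted copies of $Y$. Shifts that are congruent modulo $P+1$ have disjoint supports. With ***A3***, this gives

$$
\Pr\big(|\langle Y,\hat\Omega_i-\Omega\rangle|>\lambda\big)\le2\exp\Big(-\frac{\mathsf cT}P\min\Big\{\frac{\lambda^2}{\rho^2\|Y\|_F^2},\frac\lambda{\rho\|Y\|}\Big\}\Big). \tag{15}
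$$

*Continuity of the regression.* Let $\Omega',\Omega''$ have spectra in $[1/2,2\rho]$ and regression matrices $\Theta',\Theta''$. If $\Sigma'$ is the block of $\Omega'$ belonging to the lagged variables, then

$$
\Theta'-\Theta''=[I,-\Theta'']\,(\Omega'-\Omega'')\begin{bmatrix}0\\\Sigma'^{-1}\end{bmatrix}.
$$

The matrix $[I,-\Theta'']\Omega''[I,-\Theta'']^\top$ is a Schur complement of $\Omega''$, so it is at most $2\rho I$. Hence $\|[I,-\Theta'']\|\le2\sqrt\rho$. Thus $\mathcal M$ is Lipschitz on such matrices, with constant $\ell=4\sqrt\rho$, in the spectral norm and in each norm $\|\cdot\|_{(r)}$. The same argument applied to $\Omega$ gives $a\le\|M\|\le\sqrt\rho$.

*Approximate independence.* Consecutive blocks of $P$ samples of $x_t$ form a Gaussian Markov chain. By ***A3***, the covariance of a block is at most $\rho I$, and its conditional covariance given the previous block is at least $I$. After whitening, the transition matrix $A$ therefore satisfies $\|A\|^2\le1-1/\rho$.

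The two thirds are at least $n=\lceil T/(4P)\rceil$ steps of this chain apart. Their mutual information is thus at most

$$
-\tfrac12\log\det\big(I-A^n(A^n)^\top\big)\le NPe^{-n/\rho}.
$$

By (5), $a^2\le\rho$ and Pinsker's inequality, treating them as independent changes any probability by at most $\eta/(3N)$.

*First stage.* Put $\zeta=\gamma/(10\ell)$, which is less than $1/2$. For each $B'\in\mathcal B$ with $\|B'\|^2\le\Lambda$, fix a singular value decomposition and form its spaces $V'_i,V'_\pm$. Let $\mathcal S(B')$ consist of the symmetric matrices that

- have spectrum in $[1/2,2\rho]$,
- are block diagonal with respect to these spaces, and
- agree with $\hat\Omega_1$ on every diagonal block $V'_i$.

This set is compact and convex. The map $\mathcal M$ is constant on it, since the blocks $V'_\pm$ do not affect a coupling matrix. *Retain* $B'$ if $\mathcal S(B')$ is nonempty and this constant value is within $\ell\zeta$ of $\mathcal C(B')$ in spectral norm.

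For the true $B$, apply (15) to $Y=vv^\top$, with $v$ in a $1/4$-net of size $9^{2P+2}$ on the unit sphere of each $V_i$. The blocks of $\hat\Omega_1$ and $\Omega$ on all $V_i$ then differ by at most $\zeta$, except with probability

$$
2N\,9^{2P+2}\exp\big(-\mathsf cT\zeta^2/(P\rho^2)\big). \tag{16}
$$

On this event, replace the blocks of $\Omega$ on the $V_i$ by those of $\hat\Omega_1$. By Lemma 1, the result $\Omega^*$ lies in $\mathcal S(B)$ and satisfies $\|\Omega^*-\Omega\|\le\zeta$. So $B$ is retained.

*Second stage.* Let two retained matrices $B',B''$ differ in $r$ columns, and let $\Delta\in\mathcal S(B')-\mathcal S(B'')$. Then $\|\Delta\|\le2\rho$. By Theorem 2 and the Lipschitz bound,

$$
\|\Delta\|_{(r)}\ge(\gamma-2\ell\zeta)\sqrt r/\ell=8\zeta\sqrt r=:\phi.
$$

Consider the compact convex set of symmetric matrices $Y$ with

$$
\|Y\|\le2\rho,\qquad\|Y\|_F\le\phi,\qquad\|Y\|_*\le\sqrt r\,\phi.
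$$

It contains the rank-$r$ spectral truncation of $\Delta$, rescaled to Frobenius norm $\phi$. That matrix has inner product at least $\phi^2$ with $\Delta$. By the minimax theorem, a single $Y$ in the set satisfies $\langle Y,\Delta\rangle\ge\phi^2$ for all such $\Delta$.

The intervals $\langle Y,\mathcal S(B')\rangle$ and $\langle Y,\mathcal S(B'')\rangle$ are therefore at least $\phi^2$ apart. Declare as winner the matrix whose interval is nearer to $\langle Y,\hat\Omega_2\rangle$. The estimator outputs the retained matrix that wins all its comparisons, if there is one.

In a comparison involving $B$, we have $|\langle Y,\Omega^*-\Omega\rangle|\le\zeta\sqrt r\phi=\phi^2/8$. So $B$ wins if $|\langle Y,\hat\Omega_2-\Omega\rangle|\le\phi^2/4$. The matrix $Y$ depends only on the first third, so (15) applies conditionally. At most $N^{3r}$ matrices in $\mathcal B$ differ from $B$ in $r$ columns. The probability that $B$ loses any comparison is thus at most

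$$
\sum_{r\ge1}2N^{3r}\exp\big(-\mathsf cT\zeta^2r/(P\rho^2)\big). \tag{17}
$$

Since $\zeta^2=\mathsf c\,a^2/(\rho\kappa^4\Lambda)$, condition (5) makes each of (16) and (17) at most $\eta/(3N)$. □

**Proof of Theorem 3(ii).** Take a chain of $m$ three-cycles in which consecutive cycles share a vertex, and fill exactly one. This gives $m$ complexes with $N=5m+2$ and $\|B_k\|^2\le8$.

Let the only nonzero blocks of $W_1$ be $[W_1]_{0,1}=aB_1$ and $[W_1]_{1,2}=aB_2$. Take noise covariance $4I$. Then $W_1^2=0$ and $\|W_1\|\le1/2$. So $x_t=\varepsilon_t+W_1\varepsilon_{t-1}$, and ***A3*** holds with $\rho=9$.

The triangle signal is white noise; reveal also its value at time $0$. The hypotheses then differ only in the conditional means $aB_2x^2_{t-1}$ of the edge signals. In particular, $x_1^0=aB_1\varepsilon_0^1+\varepsilon^0_1$ does not depend on $B_2$. Two choices of $B_2$ have squared distance $6$, so each pairwise Kullback–Leibler divergence is at most $3a^2T$. Fano's inequality bounds the worst-case error below by

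$$
1-(3a^2T+\log2)/\log m,
$$

which gives the claim. □

## Appendix E

**Proof of Theorem 4.** Evaluation at the true assignment is feasible, by (6), $DH=HD$ and $HD\succeq aD^2$.

Now let $\tilde{\mathbb E}$ be feasible. Put $\chi_j=1-\xi_{j\sigma_j}$ and $\bar r=\sum_j\tilde{\mathbb E}\chi_j$. Each $\tilde{\mathbb E}\xi_{j\sigma}$ is nonnegative, so it suffices to show $\bar r=0$. We write $\equiv$ for equality modulo (7), and use $C,E,R,Z$ as in Appendix C. All polynomials below have degree at most four.

*The trace inequality survives.* Let $c_j$ be column $j$ of $C$. Then

$$
B'B'^\top\equiv\sum_\tau w'_\tau\,\partial\tau\,\partial\tau^\top,\qquad c_jc_j^\top\equiv\sum_\sigma\xi_{j\sigma}(\partial\sigma_j-\partial\sigma)(\partial\sigma_j-\partial\sigma)^\top.
$$

Both $\xi_{j\sigma}w'_\tau$ and $\xi_{j\sigma}(1-w'_\tau)$ are equivalent to their own squares. Hence

$$
0\le\tilde{\mathbb E}[\xi_{j\sigma}w'_\tau]\le\tilde{\mathbb E}\xi_{j\sigma},
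$$

with equality on the right when $\tau$ is the vertex set of $\sigma$. For each $\sigma\ne\sigma_j$ with $\tilde{\mathbb E}\xi_{j\sigma}>0$, apply (9) with the true weights $w$. Apply it again, with the roles exchanged, to the weights $\tilde{\mathbb E}[\xi_{j\sigma}w'_\tau]/\tilde{\mathbb E}\xi_{j\sigma}$. Multiplying by $\tilde{\mathbb E}\xi_{j\sigma}$ and summing gives (11) under $\tilde{\mathbb E}$, with $\bar r$ in place of $r$.

Likewise (12) holds under $\tilde{\mathbb E}$, because

$$
\sum_\tau(w_\tau-w'_\tau)^2\equiv2\sum_\tau(1-w_\tau)w'_\tau,
$$

and the last sum consists of distinct variables $\xi_{j\sigma}$ with $\sigma\ne\sigma_j$. The remaining steps to (13) are polynomial identities, so (13) holds under $\tilde{\mathbb E}$.

Finally, $\alpha_e$ and $\beta_e$ are sums of variables $\xi_{j\sigma}\equiv\xi_{j\sigma}^2$, and they vanish for $e\notin\mathcal F$. The constraints $d'_e\ge1$ therefore give $\tilde{\mathbb E}\psi\ge0$.

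*Bounding both sides of (13).* For matrices with entries of degree at most two, put $[\![A]\!]^2=\tilde{\mathbb E}\|A\|_F^2$. This is a seminorm and obeys Cauchy–Schwarz. For affine $A$, (6) and (8) give

$$
[\![D'A]\!]\le\sqrt\Lambda\,[\![A]\!],\qquad[\![ZA]\!]\le(\mu+2\delta\sqrt\Lambda)[\![A]\!]=2\mu[\![A]\!].
$$

Let $\chi=\operatorname{diag}(0,\dots,0,\chi_1,\dots,\chi_{N_k})$ and $m=\sqrt{8(k+1)}$. Then

$$
E\equiv E\chi+\chi E,\qquad[\![\chi]\!]^2=\bar r,\qquad[\![E]\!]^2\le m^2\bar r.
$$

The argument for (14) also gives $[\![D'E]\!]^2\ge k^2\bar r$. Next,

$$
\begin{aligned}
\operatorname{tr}(JDRZE)&\equiv\operatorname{tr}(\chi JDR\cdot ZE)+\operatorname{tr}(EJDR\cdot Z\chi),\\
\operatorname{tr}(RZD'E)&\equiv\operatorname{tr}(\chi RZ\cdot D'E)+\operatorname{tr}(ERZ\cdot D'\chi).
\end{aligned}
$$

By Cauchy–Schwarz and $Z^\top=-Z$, each of these four terms has absolute value at most $2\mu m\sqrt\Lambda\,\bar r/a$ under $\tilde{\mathbb E}$. The right side of (13) is thus at most $12\mu m\sqrt\Lambda\,\bar r/a$.

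For the left side, put $A=ER^{1/2}$. The last constraint in (8), together with $\|H-\hat H\|\le\delta$, gives

$$
\tilde{\mathbb E}\operatorname{tr}(A^\top HD'A)\ge a[\![D'A]\!]^2-\mu[\![A]\!]^2\ge\frac{k^2\bar r}\kappa-\frac{\mu m^2\bar r}a.
$$

Since $m\le3\sqrt\Lambda$ and $m\le4k$, we conclude that

$$
k^2\bar r\le\frac{15\kappa\mu m\sqrt\Lambda}a\,\bar r=\frac m5\,\bar r\le\frac{4k}5\,\bar r.
$$

Hence $\bar r=0$. □

**Proof of Corollary 2.** The program is feasible, and its moments lie in $[-1,1]$. The ellipsoid method [21] therefore finds, in polynomial time, a point whose constraint violations are smaller than any prescribed inverse polynomial. The preceding proof uses polynomially many inequalities with polynomially bounded coefficients, and ends with a constant slack. Such a point thus has $\bar r<1/2$, and rounding returns $B$. It remains to achieve (6).

For arbitrary filters, let $\hat\Omega$ be the sample covariance of $y_t$. Applying (15) to a net of the whole unit sphere gives $\|\hat\Omega-\Omega\|\le\delta/\ell$ with $T=O(N+\log(1/\eta))$. Then $\hat M=\mathcal M(\hat\Omega)$ satisfies (6).

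For filters of bounded degree, note that each row and column of $B_k$ has at most $\Lambda$ nonzero entries. So each row and column of $[W_1,\dots,W_P]$ has at most a known constant number $s$ of nonzero entries. We use an estimator of the type in [4].

A row $\theta$ of this matrix satisfies the normal equations $\Sigma\theta=v$ of the full process, with $\Sigma\succeq I$. The Schur complement argument of Appendix D gives $\|\theta\|_2\le\sqrt\rho$, so $\|\theta\|_1\le\sqrt{s\rho}$. The bound (15) holds equally for the full process. It shows that $T=O(\log(N/\eta))$ samples estimate all entries of $\Sigma$ and $v$ to within $\lambda=\delta^2/(32s^3\rho)$.

By linear programming, find $\hat\theta$ with

$$
\|\hat\theta\|_1\le\sqrt{s\rho},\qquad\|\hat\Sigma\hat\theta-\hat v\|_\infty\le2\lambda\sqrt{s\rho}.
$$

The true row is feasible. Moreover,

$$
\|\hat\theta-\theta\|_2^2\le\|\hat\theta-\theta\|_1\,\|\Sigma(\hat\theta-\theta)\|_\infty\le8s\rho\lambda=(\delta/2s)^2.
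$$

Set to zero all entries of magnitude at most $\delta/(2s)$. The remaining error is supported on the true support and is at most $\delta/s$ per entry. Its spectral norm is therefore at most $\delta$. □
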